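# HIGH-DIMENSIONAL *A*-LEARNING WITH DENSE NUISANCE MODELS: MINIMAX REGRET FOR GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

Prognosis, and the treatment that a patient receives in practice, can depend on very many covariates even when only a few determine which treatment is best. Existing theory for high-dimensional *A*-learning nevertheless needs a sparse propensity score or a sparse baseline mean. This paper studies what can be learned from $n$ observational records when only the contrast function is sparse, so that in general neither nuisance function can be estimated consistently.

We consider $p$ Gaussian covariates with an unknown well-conditioned covariance, a logistic or probit propensity score, a linear baseline of bounded variance and a nondegenerate $s$-sparse linear contrast. We propose a Dantzig selector that fits neither nuisance model. Suppose that $s\log p/n$ is small, $\log p\le n^{2/3}$, and some covariate has absolute covariance at least $a$ with the treatment. Then the regret is at most of order $s\log p/n+\min\{1,1/(na^6)\}$, which for fixed $a>0$ is the rate of a randomized trial. When a fixed fraction of patients is to be treated, the regret is at most of order $s\log p/n+\min\{n^{-1/2},1/(na^2)\}$, even if $a=0$. Both rates are minimax when $p$ exceeds a constant multiple of $n^2$, $a$ is below a constant, and the error distribution may depend on covariates and treatment. The first bound extends, with an approximation term, to two-stage studies with a randomized first stage. For general sub-Gaussian covariates uniformly consistent learning is impossible, but the trial rate of estimation is recovered in the logistic model if one known bounded continuous covariate predicts treatment and is independent of the others.

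*Key words and phrases.* *A*-learning, Dantzig selector, dense confounding, minimax regret, NP-dimensionality, optimal treatment regime.

## 1. Introduction

A treatment regime assigns treatment according to a patient's characteristics. The best regime is determined by the contrast function, the difference between the mean outcomes under two treatments given the covariates. *A*-learning [Murphy (2003), Robins (2004)] models this function directly. The baseline mean and the propensity score enter only as nuisance functions.

Modern studies record far more covariates than patients, and few of these covariates are expected to modify the treatment effect. In a randomized trial this is the only sparsity that is needed, because the baseline can be ignored [Tian et al. (2014)]. For observational data, Shi, Fan, Song and Lu (2018) applied the Dantzig selector [Candès and Tao (2007)] to the *A*-learning equations and bounded the regret when $p$ is of nonpolynomial (NP) order in $n$. Their theory also requires the coefficient vectors of both nuisance models to have $o(\sqrt n)$ nonzero entries. The scientific case for this requirement is much weaker. Prognosis may reflect thousands of small effects, and physicians treat according to prognosis.

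Later work has relaxed the requirement in two directions. One line allows a complicated nuisance function provided that the other can be estimated. This includes Nie and Wager (2021) and Kennedy (2023) for contrasts, and Athey, Imbens and Wager (2018), Wang and Shah (2024) and Liu, Wang and Wang (2023) for average effects. A second line removes sparsity when $p$ is of order $n$ [Gao and Wang (2022), Celentano and Wainwright (2023), Chen, Liu and Mukherjee (2024), Lu (2026)]. Closest in aim are Zhu and Bradic (2016) and Kato and Imaizumi (2023). They test or estimate the difference between two dense regressions under additional conditions on the two designs. To our knowledge, the attainable regret has not been determined when both nuisance models are dense and $p$ is of NP order.

In this paper we determine it for Gaussian covariates, under the logistic and linear models of Shi et al. (2018). We assume that both models are correct, allow heteroscedastic errors, and impose no sparsity on either model or on the covariance matrix. Let $a$ be a lower bound on the largest absolute covariance between treatment and a covariate. For $p\gtrsim n^2$, under the conditions of Sections 3 and 4, the minimax rates of regret are

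$$
\frac{s\log p}{n}+\min\Big\{1,\frac1{na^6}\Big\}
\qquad\text{and}\qquad
\frac{s\log p}{n}+\min\Big\{\frac1{\sqrt n},\frac1{na^2}\Big\}.
\tag{1.1}
$$

The first is for the optimal regime, and the second is for the best regime that treats a prescribed fraction of patients. Thus patients can be ranked by benefit however dense the confounding is. If a single covariate is appreciably imbalanced between the arms, the optimal regime itself can be learned at the rate of a randomized trial. The argument has three parts.

First, dense confounding biases the $p$ slope equations of *A*-learning along one direction only, and that direction is observable. The nuisance coefficients can therefore be replaced by one scalar. This rests on Gaussian integration by parts, as used for index models by Brillinger (1982) and Li (1992).

Second, the remaining ambiguity can be removed with any linear score that is correlated with treatment. The score need not approximate the propensity index. Identification through nonlinearity is an old idea in selection and instrumental variable models [Heckman (1979), Lewbel (2012), Guo, Zheng and Bühlmann (2022)]. The difficulty here is that the resulting equations degenerate as $a\to0$ and involve a link that has been smoothed by an unknown amount. We prove two inequalities for such links that give the exact order of degeneracy.

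Third, when $p\gtrsim n^2$ a dense linear combination of recorded covariates can behave like an unrecorded confounder. This gives the lower bounds. It also shows that the sub-Gaussian design condition of Shi et al. (2018) is not sufficient once the nuisance models are dense.

Section 2 introduces the method. Section 3 gives error bounds for the contrast and the value function, and Section 4 gives the lower bounds. Section 5 states the two inequalities. Section 6 treats non-Gaussian designs, and Section 7 discusses limitations. All proofs are in the Appendix.

## 2. *A*-learning without nuisance estimation

We observe $n$ independent copies of $(X,A,Y)$, where $X\in\mathbb R^p$, $p\ge2$, $A\in\{0,1\}$, and larger $Y$ is better. We assume consistency of potential outcomes and no unmeasured confounding. Write

$$
Y=h(X)+AC(X)+e,\qquad \mathrm E(e\mid X,A)=0,
$$

and let $\pi(X)=\Pr(A=1\mid X)$, $\bar\pi=\mathrm EA$ and $\mu=\mathrm EX$. The models are

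$$
\begin{gathered}
\pi(X)=\ell\{\alpha_0+\alpha^T(X-\mu)\},\\
h(X)=\theta_0+\theta^T(X-\mu),\qquad C(X)=\beta_0+\beta^T(X-\mu).
\end{gathered}
\tag{2.1}
$$

Fix $B\ge2$, and let $\|\cdot\|_{\psi_2}$ denote the sub-Gaussian norm.

CONDITION 1. $X\sim N(\mu,\Sigma)$, where $\mu$ and $\Sigma$ are unknown and the eigenvalues of $\Sigma$ lie in $[1/B,B]$.

CONDITION 2. Model (2.1) holds with $\ell$ logistic or probit, and $1/B\le\bar\pi\le1-1/B$. Each of $|\theta_0|$, $\|\theta\|_2$, $|\beta_0|$, $\|\beta\|_2$ and $\|e\|_{\psi_2}$ is at most $B$. The vector $\beta$ has at most $s$ nonzero entries, where $s\ge1$.

REMARK 2.1. The vector $\alpha$ is unrestricted, so individual propensity scores may be arbitrarily close to 0 or 1. If $p/n\to\infty$, neither $h$ nor $\pi$ can be estimated consistently over this class. For example, when $\theta$ is drawn from $N(0,I/p)$, the data depend on it through $n$ linear measurements, which leave a fraction $1-n/p$ of its variance unexplained.

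Define the imbalance vector $\delta=\mathrm{Cov}(X,A)$. It is proportional to the difference between the covariate means in the two arms. Let $\|\delta\|_{(j)}$ be the Euclidean norm of its $j$ largest entries in absolute value.

Let $V$ be a linear function of $X$ with mean 0 and variance 1. With $H_1(z)=z$, $H_2(z)=z^2-1$ and $H_3(z)=z^3-3z$, put $m_k=\mathrm E\{AH_k(V)\}$ and

$$
Z_0=m_1^2+m_2(A-\bar\pi),\quad Z_1=(A-\bar\pi)V,\quad Z_2=H_2(V),\quad Z_3=H_3(V).
\tag{2.2}
$$

LEMMA 2.1. *Under Conditions 1 and 2 there is a scalar $\nu^\star$, bounded in terms of $B$, such that $r^\star=Y-\nu^\star-AC(X)$ satisfies, for every such $V$,*

$$
\mathrm E\{(A-\bar\pi)(X-\mu)r^\star\}=0,\qquad \mathrm E(Z_kr^\star)=0\quad(k=0,1,2,3).
\tag{2.3}
$$

The first equation is the *A*-learning equation for the slopes, with constants in place of both nuisance functions. The usual equation for the intercept is biased and is not used.

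Split the sample into four parts of nearly equal size, and let $\mathbb P_j$ denote the average over part $j$. For a tuning constant $K$, put $\lambda=K\sqrt{\log p/n}$.

*Step 1.* Let $\hat\delta$ be the sample covariance of $X$ and $A$ in part 1. Set $v_j=\hat\delta_jI(|\hat\delta_j|>2\lambda)$. If $v=0$, replace it by the first coordinate vector. From now on, $V$ is the standardized version of $v^TX$.

*Step 2.* In part 2, compute the means $\hat\mu$ and $\hat\pi$ of $X$ and $A$, and the standard deviation $\hat\sigma$ of $v^TX$. Put $\tilde X=X-\hat\mu$, $\tilde V=v^T\tilde X/\hat\sigma$ and $\hat m_k=\mathbb P_2\{AH_k(\tilde V)\}$. Substitute these in (2.2) to obtain $\hat Z_k$.

*Step 3.* Write $r=Y-\nu-A(b_0+b^T\tilde X)$. Minimize $\|b\|_1$ over $(\nu,b_0,b)$ subject to

$$
\|\mathbb P_3\{(A-\hat\pi)\tilde Xr\}\|_\infty\le\lambda,\qquad
\max_{0\le k\le3}|\mathbb P_3(\hat Z_kr)|\le\frac K{\sqrt n},\qquad
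|\nu|,|b_0|,\|b\|_2\le K.
\tag{2.4}
$$

Let $\hat\beta$ be a minimizing $b$, or 0 if the program is infeasible.

*Step 4.* With $\hat y_k=\mathbb P_4\{H_k(\tilde V)(Y-A\hat\beta^T\tilde X)\}$, let

$$
\hat\beta_0=\frac{3\hat m_2\hat y_2-2\hat m_1\hat y_3}{3\hat m_2^2-2\hat m_1\hat m_3},
\tag{2.5}
$$

truncated to $[-K,K]$ and set to 0 if the denominator vanishes. The estimated contrast is $\hat C=\hat\beta_0+\hat\beta^T\tilde X$, and the estimated regime is $\hat d=I(\hat C>0)$.

The procedure solves one convex program. It does not use $s$, the link or the size of the imbalance.

## 3. Error bounds for the contrast and the value function

Put $\varepsilon_n=\sqrt{s\log p/n}$, and read $1/0$ as $\infty$. Throughout this section $\gamma\in(0,1)$ is fixed, and $K$ is any constant above a threshold that depends on $B$ and $\gamma$. The positive constants $c$ and $\bar c$ depend only on $B$, $\gamma$ and $K$.

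### 3.1. Error bounds for $\hat\beta$ and $\hat C$

THEOREM 3.1. *Assume Conditions 1 and 2 and $\varepsilon_n\le c$. With probability at least $1-\gamma$,*

$$
\|\hat\beta-\beta\|_2\le\bar c\Big[\varepsilon_n+\min\Big\{\|\delta\|_{(s)},\frac1{\sqrt n\,\|\delta\|_{(s)}}\Big\}\Big]\le\bar c(\varepsilon_n+n^{-1/4}).
\tag{3.1}
$$

*If also $\log p\le n^{2/3}$, then on the same event*

$$
\|\hat C-C\|_{L_2}\le\bar c\Big[\varepsilon_n+\min\Big\{1,\frac1{\sqrt n\,\|\delta\|_\infty^3}\Big\}\Big].
\tag{3.2}
$$

REMARK 3.1. The slopes are estimated at rate $\varepsilon_n$ when the imbalance is very small and also when it is of constant order. The bound is largest for imbalance of order $n^{-1/4}$. The proof also gives (3.2) with $|m_1|$ in place of $\|\delta\|_\infty$, so several moderately imbalanced covariates can serve instead of one strongly imbalanced covariate.

### 3.2. Error bounds for the value function

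The regret of a regime $d$ is

$$
R(d)=\mathrm E\big[C(X)\{I(C(X)>0)-d(X)\}\big].
$$

Treatment is often rationed [Luedtke and van der Laan (2016)]. For $q\in(0,1)$ and a score $S(X)$, let $d_S$ treat the fraction $q$ of the population with the highest scores, breaking ties at random. Define

$$
R_q(S)=\max_{d:\,\mathrm Ed=q}\mathrm E(Cd)-\mathrm E(Cd_S).
$$

CONDITION 3. $\|\beta\|_2\ge1/B$.

For Gaussian covariates this amounts to the bounded density condition on the contrast in Shi et al. (2018). Let $\mathcal P(a)$ be the class of laws that satisfy Conditions 1–3 and $\|\delta\|_\infty\ge a$. Denote the two rates in (1.1) by $\mathcal R_1(a)$ and $\mathcal R_2(a)$.

THEOREM 3.2. *Assume $\varepsilon_n\le c$ and $\log p\le n^{2/3}$. For every $a\ge0$ and every law in $\mathcal P(a)$, with probability at least $1-\gamma$,*

$$
R(\hat d)\le\bar c\,\mathcal R_1(a),\qquad \sup_qR_q(\hat\beta^TX)\le\bar c\,\mathcal R_2(a).
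$$

### 3.3. Two-stage studies

Consider data $(S^{(1)},A^{(1)},S^{(2)},A^{(2)},Y)$ satisfying sequential randomization. Suppose that $A^{(1)}$ is assigned by a fair coin, while $A^{(2)}$ is chosen in practice. Assume $\mathrm ES^{(1)}=0$. Let $C^{(1)}$ be the first-stage contrast when the second treatment is chosen optimally. Let $L^\star$ be its $L_2$ projection on the affine functions of $S^{(1)}$, and put $\sigma_0=\|C^{(1)}-L^\star\|_{L_2}$.

COROLLARY 3.1. *Suppose that, given either value of $A^{(1)}$, the law of $((S^{(1)},S^{(2)}),A^{(2)},Y)$ belongs to $\mathcal P(a)$. Suppose that $L^\star$ has at most $s$ nonzero coefficients and variance at least $1/B$. If $\varepsilon_n\le c$ and $\log p\le n^{2/3}$, there is a dynamic regime, computed by convex programming, whose value is within*

$$
\bar c\{\mathcal R_1(a)+\sigma_0^{4/3}\}
$$

*of the optimal value with probability at least $1-\gamma$.*

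REMARK 3.2. The approximation term is the one in Theorem 7.2 of Shi et al. (2018). The sparsities of the nuisance models no longer appear. Settings 3 and 4 in Section 4.1 of that paper have the form assumed here.

## 4. Minimax lower bounds

THEOREM 4.1. *There is an absolute constant $B_0$ with the following property. Let $B\ge B_0$, $s\ge2$, $\varepsilon_n\le1$, $p\ge B_0n^2$, $0\le a\le1/B_0$ and $q\in(0,1)$. Every estimated regime $\tilde d$ and every estimated score $\tilde S$ satisfy*

$$
\sup_{\mathcal P(a)}\Pr\{R(\tilde d)\ge c\,\mathcal R_1(a)\}\ge\frac14,\qquad
\sup_{\mathcal P(a)}\Pr\{R_q(\tilde S)\ge c_q\,\mathcal R_2(a)\}\ge\frac14,
$$

*where $c>0$ is absolute and $c_q>0$ depends only on $q$. This remains true if it is known that $X\sim N(0,I)$ and that the link is logistic.*

REMARK 4.1. Suppose that the conditions of Theorems 3.2 and 4.1 hold and $\varepsilon_n\to0$. Then the optimal regime can be learned uniformly over $\mathcal P(a)$ if and only if $an^{1/6}\to\infty$. Imbalance helps because it reveals how outcomes respond to a change in the probability of treatment. A study in which every covariate is nearly balanced may be a randomized trial or may be densely confounded, and the data need not tell which.

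## 5. Two inequalities for the smoothed link

Averaging the propensity score over Gaussian covariates smooths the link. For $\omega\in[0,1]$, let $F=F_\omega$ be the distribution function of $\sqrt{1-\omega^2}\,L+\omega N$, where $L$ is standard logistic and $N$ is an independent standard normal variable. Let $f=F'$ and define

$$
g_k=F^{(k)}(x)/f(x)^k,\qquad\text{so that } g_0=F(x),\ g_1=1.
$$

By Fourier inversion, these quantities are continuous in $(\omega,x)$. Each is therefore bounded on the compact set $\Omega_B=\{(\omega,x):1/B\le F_\omega(x)\le1-1/B\}$.

LEMMA 5.1. *For every $(\omega,x)$ there is $\rho\in[0,10/7]$ such that*

$$
1-2g_0=\rho\,g_2\,g_0(1-g_0).
$$

LEMMA 5.2. *There is $c>0$, depending only on $B$, such that*

$$
\mathcal D(w)=g_2(3g_2+wg_4)-g_3(2+wg_3)\ge c
$$

*for all $(\omega,x)\in\Omega_B$ and $0\le w\le\omega^2f(x)^2$.*

REMARK 5.1. Lemma 5.2 shows that the equations (2.3) identify the contrast, however much of the propensity index is carried by a few covariates. Lemma 5.1 shows that, when the imbalance is small, the slopes can be found without the weakest equation, the one for $Z_3$. That elimination would fail at $\rho=3/2$, so the inequality $10/7<3/2$ is what yields the rate $n^{-1/4}$.

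## 6. Non-Gaussian designs

Condition 1 cannot be replaced by a tail condition alone.

THEOREM 6.1. *There are absolute constants $B_0$ and $c>0$ such that, for $p\ge B_0n^2$, some centered isotropic design with sub-Gaussian norm at most $B_0$ has the following property. For every estimated regime $\tilde d$ there is a law with this design, satisfying Conditions 2 and 3 with $s=2$ and $B=B_0$, for which $\|\delta\|_\infty\ge c$ and $\Pr\{R(\tilde d)\ge c\}\ge1/4$. The same holds for estimated scores and the regret $R_{1/2}$.*

On the other hand, Gaussianity is not necessary for the trial rate. Write $X=(V,W)$, where now $V$ is one designated covariate, and put $\bar W=(1,W^T)^T$.

CONDITION 4.

(i) $V$ is independent of $W$, takes values in $[-B,B]$, and has a density bounded by $B$. For all unit vectors $u$, $\|u^T\bar W\|_{\psi_2}\le B$ and $\mathrm E(u^T\bar W)^2\ge1/B$.

(ii) $\operatorname{logit}\pi=tV+T(W)$ and $h=\theta_VV+h_0(W)$. Here $1/B\le|t|\le B$, and each of $\mathrm E|T|$, $|\theta_V|$, $\|h_0\|_{\psi_2}$ and $\|e\|_{\psi_2}$ is at most $B$. The functions $T$ and $h_0$ are otherwise arbitrary.

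(iii) $C$ is an affine function of $X$ with at most $s$ nonzero coefficients.

THEOREM 6.2. *Fix $\gamma\in(0,1)$. Under Condition 4, if $\varepsilon_n\le c$, there is a Dantzig selector $\hat C$ with $\|\hat C-C\|_{L_2}\le\bar c\,\varepsilon_n$ with probability at least $1-\gamma$. The constants depend only on $B$ and $\gamma$.*

REMARK 6.1. The coordinates of $W$ may be discrete and dependent. The covariate $V$ need not be a valid instrument, since it may affect the baseline and modify the treatment effect. The proof combines identification at infinity [Chamberlain (1986)] with analytic continuation, and its constants are not explicit.

## 7. Discussion

### 7.1. What replaces sparsity

The method of Section 2 is not doubly robust. It needs the forms of both nuisance models to be correct, although it estimates neither. In return it tolerates missing confounders. The proof of Theorem 3.1 is unchanged if some coordinates outside the support of $\beta$ are unrecorded, with the norms of $\delta$ in (3.1) and (3.2) computed from the recorded ones.

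### 7.2. Errors and dimension

The upper bounds allow any sub-Gaussian errors with conditional mean zero. The lower bounds use errors whose distribution depends on the treatment and on one covariate. They do not cover the smaller model with independent errors, in which higher moments of the residuals carry further information. We also do not claim optimality when $p=o(n^2)$.

### 7.3. Several observational stages

Corollary 3.1 requires a randomized first stage. An observational first treatment makes the covariates non-Gaussian within its arms. The minimax regret in that case remains open.

## APPENDIX: PROOFS

In Appendices A and C we take $\mu=0$, since the procedure is equivariant under translation. We write $\|u\|_\Sigma^2=u^T\Sigma u$, and $\phi$ and $\Phi$ for the standard normal density and distribution function. The symbols $\lesssim$ and $O(\cdot)$ hide constants of the kind allowed in the statement being proved.

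### A. Moment identities and proof of Lemma 2.1

Let $\varsigma^2=1+\|\alpha\|_\Sigma^2$ and $x=\alpha_0/\varsigma$. Take $\omega=\|\alpha\|_\Sigma/\varsigma$ for the logistic link and $\omega=1$ for the probit link. Exponential tilting shifts the mean of $X$, so

$$
\mathrm E\{A\exp(t^TX-\|t\|_\Sigma^2/2)\}=F_\omega(x+\alpha^T\Sigma t/\varsigma).
$$

Hence $\bar\pi=g_0$, $(\omega,x)\in\Omega_B$ and $\delta=f(x)\Sigma\alpha/\varsigma$. In particular,

$$
\delta^T\Sigma^{-1}\delta\le\omega^2f(x)^2.
\tag{A.1}
$$

The tilted mean equals $F\{x+\delta^Tt/f(x)\}$. Differentiating at $t=0$ gives

$$
\begin{gathered}
\mathrm E(AXX^T)=\bar\pi\Sigma+g_2\delta\delta^T,\qquad m_k=g_km_1^k,\\
\mathrm E\{AH_k(V)X\}=kg_{k-1}m_1^{k-1}\mathrm E(VX)+g_{k+1}m_1^k\delta .
\end{gathered}
\tag{A.2}
$$

Set $\nu^\star=\theta_0+g_2\theta^T\delta$, which is bounded. Then $r^\star=\theta^TX-g_2\theta^T\delta+e$. The first identity in (A.2) gives $\mathrm E\{(A-\bar\pi)Xr^\star\}=0$, and hence $\mathrm E(Z_1r^\star)=0$. Next,

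$$
\mathrm E(Z_0r^\star)=-m_1^2g_2\theta^T\delta+m_2\theta^T\delta=0.
$$

Finally, $H_2(V)$ and $H_3(V)$ are orthogonal to $e$ and to all affine functions of $X$. ∎

### B. Proofs for Section 5

Let $\psi=-f'/f$. Since $f$ is even and log-concave, $\psi$ is odd and nondecreasing. We first show that $\psi$ is concave on $[0,\infty)$. This is a reversed one-site form of the inequality studied by Ellis, Monroe and Newman (1976).

The claim is clear for $\omega\in\{0,1\}$. Otherwise, let $e^{-\Lambda}$ be the density of $\sqrt{1-\omega^2}L$. The function $\Lambda''$ is even and decreases on $[0,\infty)$. For $z\ge0$, the quantity $-\omega^6\psi''(z)$ is the third central moment of the density

$$
k(y)\propto\exp\{-\Lambda(y)-(y-z)^2/(2\omega^2)\},
$$

whose mean $m$ is nonnegative. For $t\ge0$, the function $\log k(m+t)-\log k(m-t)$ vanishes at 0 and has second derivative $\Lambda''(m-t)-\Lambda''(m+t)\ge0$. So $j(t)=k(m+t)-k(m-t)$ changes sign at most once, from negative to positive. Since $\int_0^\infty tj(t)\,dt=0$, either $j\equiv0$ or the change occurs at some $t_0$. In the latter case the third central moment is $\int_0^\infty t(t^2-t_0^2)j(t)\,dt\ge0$. This proves concavity.

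As $\psi\not\equiv0$, it follows that $\psi'(0)>0$ and that $\psi>0$ on $(0,\infty)$.

**Proof of Lemma 5.1.** At $x=0$ both sides vanish, so by symmetry take $x>0$. Put

$$
I_+=\frac{1-F(x)}{f(x)},\qquad I_-=\frac{F(x)-1/2}{f(x)},\qquad k_0=\psi(x),\qquad k_1=\psi'(x).
$$

Since $g_2=-k_0/f(x)$, the stated identity defines a positive $\rho$ with

$$
1/\rho=k_0I_+\{1+I_+/(2I_-)\}.
$$

Concavity gives $\psi(y)\le k_0+k_1(y-x)$ for $y\ge0$. If $k_1=0$, then $k_0I_+\ge1$ and $\rho\le1$. Otherwise, taking $y=0$ shows that $x\le k_0/k_1$. With $z=k_0/\sqrt{k_1}$,

$$
I_+\ge\int_0^\infty e^{-k_0t-k_1t^2/2}dt=\frac{1-\Phi(z)}{\sqrt{k_1}\phi(z)},\qquad
I_-\le\int_0^{k_0/k_1}e^{k_0t-k_1t^2/2}dt=\frac{\Phi(z)-1/2}{\sqrt{k_1}\phi(z)}.
$$

Therefore

$$
\frac1\rho\ge\frac{z\Phi(z)\{1-\Phi(z)\}}{\phi(z)\{2\Phi(z)-1\}}.
\tag{B.1}
$$

In the rest of this proof $\pi$ is the usual constant. Put $y=2z^2/\pi$. If $y\ge3/2$, the Mills ratio bound $\{1-\Phi(z)\}/\phi(z)\ge z/(1+z^2)$ shows that (B.1) is at least $z^2/(1+z^2)>0.7$.

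If $y\le3/2$, use the inequality $\{2\Phi(z)-1\}^2\le1-e^{-y}$ of Pólya (1949), together with $y/(1-e^{-y})\ge1+y/2$. They show that (B.1) is at least

$$
\frac\pi4\sqrt{1+y/2}\;e^{-(1-\pi/4)y}.
$$

This function is log-concave and exceeds $0.75$ at $y=0$ and at $y=3/2$. Thus $\rho\le10/7$ in all cases. ∎

**Proof of Lemma 5.2.** First, $\mathcal D(0)=\{\psi(x)^2+2\psi'(x)\}/f(x)^2>0$. By continuity and compactness, it suffices to show that $\mathcal D(w)\ne0$ when $w=rf(x)^2$ with $0<r\le\omega^2$. For $\omega=1$, direct calculation gives

$$
\mathcal D(w)=\{x^2+2-r(x^2+1)\}/\phi(x)^2>0.
$$

Let $\omega<1$ and suppose that $\mathcal D(w)=0$. Since $\mathcal D(0)>0$, the vector $(g_2,g_3)$ is nonzero, so $(2+wg_3,\,3g_2+wg_4)$ is a multiple of it. Equivalently, for some $z_0$, the function

$$
J(z)=(z-z_0)F(z)+rF'(z)
$$

satisfies $J''(x)=J'''(x)=0$. We exclude this by a variation diminishing argument [Karlin (1968)].

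Let $\tilde F$, $\tilde f$ and $\tilde\psi$ correspond to $\sqrt{1-\omega^2}L+\sqrt{\omega^2-r}\,N$, a rescaled member of the same family. Gaussian integration by parts shows that $J$ is the convolution of $(z-z_0)\tilde F(z)$ with the $N(0,r)$ density. Put

$$
Q(z)=\{(z-z_0)\tilde F(z)\}''=\tilde f(z)\{2-(z-z_0)\tilde\psi(z)\},
$$

and let $k$ be the $N(x,r)$ density. Then $\int Q=1$, while $J''(x)=J'''(x)=0$ says that $\int Qkl=0$ for every affine $l$.

The product $(z-z_0)\tilde\psi(z)$ is nonpositive between 0 and $z_0$. It increases strictly to infinity as $z$ moves away from that interval on either side. So $Q$ is positive on a bounded interval $(z_1,z_2)$ and nonpositive elsewhere. Let $l$ be the affine function that agrees with the convex function $1/k$ at $z_1$ and $z_2$. Then $Q(1/k-l)\le0$ everywhere, and

$$
1=\int Q=\int Qk\,(1/k-l)\le0.
$$

This is a contradiction. ∎

### C. Proofs for Section 3

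We use the following standard bound. Let $\mathcal K=\{u:\|u\|_2\le1,\ \|u\|_1\le2\sqrt s\}$. If $G$ is a sub-Gaussian vector of dimension at most $p+1$, $M$ is a bounded variable and $\varepsilon_n\le1$, then

$$
\sup_{u,u'\in\mathcal K}|(\mathbb P-\mathrm E)\{M(u^TG)(u'^TG)\}|=O_P(\varepsilon_n).
\tag{C.1}
$$

Here $\mathbb P$ is an average over a fixed fraction of the sample. To see this, sort the coordinates of $u$ into blocks of size $s$. This places $\mathcal K$ within three times the convex hull of the $s$-sparse unit vectors. It is then within six times the convex hull of a $1/2$-net of at most $\{5(p+1)\}^s$ points. Bernstein's inequality and a union bound over pairs of net points give (C.1).

**Proof of Theorem 3.1.**

*Step 1: Stochastic bounds.* We analyze each part of the sample conditionally on the earlier parts. Only finitely many uniform $O_P$ bounds are used, so they hold together with probability at least $1-\gamma$. Their constants in this step do not depend on $K$.

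Sub-Gaussian maximal inequalities give $\|\hat\delta-\delta\|_\infty+\|\hat\mu\|_\infty\lesssim\sqrt{\log p/n}$. Chebyshev's inequality for sample moments of $(A,V)$ gives

$$
\tilde V=\{1+O(n^{-1/2})\}V+O(n^{-1/2}),\qquad
|\hat\pi-\bar\pi|+|\hat m_k-m_k|\lesssim n^{-1/2}.
$$

Thus $\|\hat Z_k-Z_k\|_{L_2}\lesssim n^{-1/2}$. In part 3, Bernstein's and Chebyshev's inequalities and Lemma 2.1 give

$$
\|\mathbb P_3\{(A-\hat\pi)\tilde Xr^\star\}\|_\infty\lesssim\sqrt{\log p/n},\qquad
|\mathbb P_3(\hat Z_kr^\star)|\lesssim n^{-1/2}.
\tag{C.2}
$$

For $M\in\{1,A,\hat Z_k,A\hat Z_k\}$ we also have

$$
|(\mathbb P_3-\mathrm E)M|\lesssim n^{-1/2},\qquad
\|(\mathbb P_3-\mathrm E)(MX)\|_\infty\lesssim\sqrt{\log p/n}.
\tag{C.3}
$$

For the second bound, project $X$ on the span of $V$ and $\alpha^TX$. The projection involves at most two scalar averages, which Chebyshev's inequality controls. The residual is a Gaussian vector independent of $M$, so the Gaussian maximal inequality applies to it conditionally.

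*Step 2: The score.* For large $K$ we have $\|\hat\delta-\delta\|_\infty\le\lambda$. The thresholded vector then satisfies $v_j\delta_j\ge v_j^2/2$ and $|\delta_j|\le3|v_j|/2+3\lambda$ for all $j$. If it is nonzero, then $m_1\ge\|v\|_2/(2\sqrt B)$. Whether or not it is zero,

$$
\|\delta\|_{(j)}\le3\sqrt B\,|m_1|+3\sqrt j\,\lambda\qquad\text{for all }j.
\tag{C.4}
$$

*Step 3: Population constraints.* By (C.2), the point $(\nu^\star,\beta_0+\hat\mu^T\beta,\beta)$ is feasible in (2.4). Hence $\|\hat\beta\|_1\le\|\beta\|_1$. With $\Delta=\hat\beta-\beta$, this gives $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$ and $|\hat\mu^T\hat\beta|\lesssim\varepsilon_n$. The difference between $r^\star$ and the fitted residual has the form

$$
D=\Delta_\nu+A(\Delta_0+\Delta^TX),\qquad |\Delta_\nu|+|\Delta_0|+\|\Delta\|_2\lesssim1.
$$

Both residuals satisfy (2.4). Therefore

$$
|\mathbb P_3\{(A-\hat\pi)(\Delta^T\tilde X)D\}|\le2\lambda\|\Delta\|_1,\qquad
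|\mathbb P_3(\hat Z_kD)|\le2K/\sqrt n.
$$

Use (C.1) and (C.3) to pass to expectations, and the Cauchy–Schwarz inequality to replace the estimated quantities by their targets. With $\xi=n^{-1/2}+\varepsilon_n\|\Delta\|_2$, we obtain

$$
|\mathrm E\{(A-\bar\pi)(\Delta^TX)D\}|\lesssim\varepsilon_n\|\Delta\|_2,\qquad
|\mathrm E(Z_kD)|\lesssim\xi.
\tag{C.5}
$$

*Step 4: Reduction to two scalars.* Put

$$
\eta=\bar\pi(1-\bar\pi),\qquad \tau=\delta^T\Delta,\qquad b_V=\mathrm E(V\Delta^TX),\qquad
\zeta=-\{\Delta_\nu+(1-\bar\pi)(\Delta_0+g_2\tau)\}/\eta.
$$

Then $|\zeta|\lesssim1$, and (A.2) gives

$$
\begin{aligned}
\mathrm E\{(A-\bar\pi)XD\}&=\eta(\Sigma\Delta-\zeta\delta),\\
\mathrm E(Z_0D)&=-m_1^2\{\eta\zeta+(1-2\bar\pi-\eta g_2)\Delta_0-\tau\},\\
\mathrm E(Z_1D)&=\eta(b_V-\zeta m_1),\\
\mathrm E(Z_2D)&=m_1^2(g_2\Delta_0+g_3\tau)+2m_1b_V,\\
\mathrm E(Z_3D)&=m_1^3(g_3\Delta_0+g_4\tau)+3g_2m_1^2b_V.
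\end{aligned}
\tag{C.6}
$$

In proving (3.1) we may assume $\Delta\ne0$. Let $u=\tau/\|\Delta\|_\Sigma$. By (A.1), $u^2\le\omega^2f(x)^2$. Also $|\tau|\le\|\delta\|_{(s)}(\|\Delta\|_2+\|\Delta\|_1/\sqrt s)$, so $|u|\lesssim\|\delta\|_{(s)}\lesssim1$. The first relations in (C.5) and (C.6) yield

$$
\|\Delta\|_\Sigma=\zeta u+O(\varepsilon_n),\qquad \tau=\zeta u^2+O(\varepsilon_n).
\tag{C.7}
$$

In particular $\|\Delta\|_2\lesssim\varepsilon_n+\|\delta\|_{(s)}$. This proves (3.1) when $\|\delta\|_{(s)}\le M_0\varepsilon_n$, for a constant $M_0\ge6K$ to be chosen.

*Step 5: Larger imbalance.* Suppose that $\|\delta\|_{(s)}>M_0\varepsilon_n$. By (C.4), $|u|\lesssim\|\delta\|_{(s)}\lesssim|m_1|$, with constants independent of $M_0$. Substitute $b_V=\zeta m_1+O(\xi)$ in (C.6), and apply Lemma 5.1 to the equation for $Z_0$. This gives

$$
g_2\Delta_0+2\zeta+g_3\tau=O(\xi/m_1^2),
\tag{C.8}
$$

$$
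g_3\Delta_0+3g_2\zeta+g_4\tau=O(\xi/|m_1|^3),
\tag{C.9}
$$

$$
\zeta+(\rho-1)g_2\Delta_0-\tau/\eta=O(\xi/m_1^2).
\tag{C.10}
$$

After inserting (C.7) for $\tau$, equations (C.8) and (C.9) form a linear system in $(\Delta_0,\zeta)$ with bounded coefficients and determinant $\mathcal D(u^2)$. Lemma 5.2 gives $|\zeta|\lesssim\xi/|m_1|^3+\varepsilon_n$. By (C.7), it follows that $|\tau|\lesssim\xi/|m_1|+\varepsilon_n$.

Now subtract $\rho-1$ times (C.8) from (C.10). The result is

$$
(3-2\rho)\zeta=O(\xi/m_1^2+|\tau|).
$$

Since $3-2\rho\ge1/7$, we have $|\zeta|\lesssim\xi/m_1^2+\varepsilon_n$. Returning to (C.7),

$$
\|\Delta\|_2\lesssim\varepsilon_n+\frac\xi{|m_1|}
\lesssim\varepsilon_n+\frac1{\sqrt n|m_1|}+\frac{\|\Delta\|_2}{M_0}.
$$

Choose $M_0$ large enough to absorb the last term. Since $|m_1|\gtrsim\|\delta\|_{(s)}$, this completes the proof of (3.1). In both cases we have also shown that

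$$
\|\Delta\|_2\lesssim\varepsilon_n+\min\{1,(\sqrt n|m_1|)^{-1}\}.
\tag{C.11}
$$

*Step 6: The intercept.* Put $\bar\beta_0=\beta_0+\hat\mu^T\hat\beta$, so that $\hat C-C=\hat\beta_0-\bar\beta_0+\Delta^TX$. Let $y_k=\mathrm E\{H_k(V)(Y-A\hat\beta^T\tilde X)\}$. By (A.2),

$$
y_2=m_2\bar\beta_0-2m_1b_V-g_3m_1^2\tau,\qquad
y_3=m_3\bar\beta_0-3m_2b_V-g_4m_1^3\tau.
$$

The terms in $b_V$ cancel in the combination used in (2.5):

$$
3m_2y_2-2m_1y_3=m_1^4\{\mathcal D(0)\bar\beta_0+O(|\tau|)\},\qquad
3m_2^2-2m_1m_3=m_1^4\mathcal D(0).
$$

Each of $m_1,m_2,m_3,y_2,y_3$ is $O(|m_1|)$ and is estimated with error $O(n^{-1/2})$. For $y_2$ and $y_3$ this uses the independence of part 4. If $\sqrt n|m_1|^3$ exceeds a large constant, the numerator and denominator in (2.5) have errors $O(|m_1|/\sqrt n)$, and Lemma 5.2 controls their ratio. Otherwise truncation bounds the error by a constant. Thus

$$
|\hat\beta_0-\bar\beta_0|\lesssim\|\Delta\|_2+\min\{1,(\sqrt n|m_1|^3)^{-1}\}.
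$$

With (C.11), this is (3.2) with $|m_1|$ in place of $\|\delta\|_\infty$. If $\|\delta\|_\infty\ge6\lambda$, then (C.4) gives $|m_1|\gtrsim\|\delta\|_\infty$. If not, $\log p\le n^{2/3}$ implies $\sqrt n\|\delta\|_\infty^3\lesssim1$, and (3.2) holds trivially. ∎

**Proof of Theorem 3.2.** Let $(L,D)$ be jointly Gaussian, with $\|L\|_{L_2}\lesssim1$ and $\mathrm{Var}(L)\gtrsim1$. We claim that

$$
\mathrm E\{|D|I(|L|\le|D|)\}\lesssim\|D\|_{L_2}^2.
\tag{C.12}
$$

Write $D=tL+D'$, with $D'$ independent of $L$ and $|t|+\|D'\|_{L_2}\lesssim\|D\|_{L_2}$. If $|t|\le1/2$, the event implies $|L|\le|D|\le2|D'|$, and (C.12) follows because $L$ has a bounded density. If $|t|>1/2$, then $\|D\|_{L_2}\gtrsim1$ and the claim is immediate.

Wherever $\hat d$ errs, $|C|\le|\hat C-C|$. So (C.12) and (3.2) give the first bound. For the second, let $z_q=\Phi^{-1}(1-q)$. Gaussian regression gives

$$
R_q(\hat\beta^TX)=\frac{\phi(z_q)\|\beta\|_\Sigma}2\Big\|\frac{\hat\beta}{\|\hat\beta\|_\Sigma}-\frac\beta{\|\beta\|_\Sigma}\Big\|_\Sigma^2
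\le\frac{2\phi(z_q)\|\Delta\|_\Sigma^2}{\|\beta\|_\Sigma}.
$$

The final bound also holds if $\hat\beta=0$. Now apply (3.1) and $\|\delta\|_{(s)}\ge a$. ∎

**Proof of Corollary 3.1.** Put $r_n^2=\mathcal R_1(a)\lesssim1$. On half of the sample, apply the method of Section 2 within each arm of $A^{(1)}$. With high probability, the second-stage estimate has $\|\hat C-C\|_{L_2}\lesssim r_n$ and regret $O(r_n^2)$. Define

$$
\Psi=2(2A^{(1)}-1)\{Y+\max(C,0)-A^{(2)}C\}.
$$

This variable is sub-Gaussian, and $\mathrm E(\Psi\mid S^{(1)})=C^{(1)}$. Define $\hat\Psi$ in the same way from $\hat C$, so that $|\hat\Psi-\Psi|\le2|\hat C-C|$.

On the other half, let $\bar S=(1,S^{(1)T})^T$ and minimize $\mathbb P(\hat\Psi-b^T\bar S)^2/2+2\lambda\|b\|_1$. Write the fitted function as $L^\star+u^T\bar S$, and put $\|u\|_n^2=\mathbb P(u^T\bar S)^2$. With high probability, $\|\mathbb P\{\bar S(\Psi-L^\star)\}\|_\infty\le\lambda$ and $\mathbb P(\hat\Psi-\Psi)^2\lesssim r_n^2$. Comparing objective values gives

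$$
\|u\|_n^2/2+\lambda\|u\|_1\le4\lambda\sqrt s\|u\|_2+\bar c\,r_n\|u\|_n.
$$

Applying (C.1) with $s$ replaced by a small multiple of $n/\log p$ gives $\|u\|_2\lesssim\|u\|_n+\lambda\|u\|_1$ for all $u$. For small $\varepsilon_n$, these inequalities imply $\|u\|_n\lesssim r_n$ and $\lambda\|u\|_1\lesssim r_n^2$. Hence $\|u\|_2\lesssim r_n$.

Treat at the first stage when the fitted function is positive. With $D=u^T\bar S$ and $e_0=C^{(1)}-L^\star$, the first-stage loss is pointwise at most

$$
2|D|I(|L^\star|\le|D|)+2|e_0|I(|L^\star|\le|e_0|).
$$

The first term has mean $O(r_n^2)$ by (C.12). Splitting at $|e_0|=t$ bounds the mean of the second by $O(t^2+\sigma_0^2/t)$, and we take $t=\sigma_0^{2/3}$. The total regret is the first-stage loss plus the second-stage loss under the estimated first-stage rule. Since $A^{(1)}$ is a fair coin, the latter is at most twice its value under the observed law. ∎

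### D. Proof of Theorem 4.1

Throughout, $X=(X_1,V,W)\sim N(0,I_p)$, where $V$ now denotes the second coordinate and $W\in\mathbb R^{p-2}$.

*Step 1: Separation of regrets.* Let $C_i=X_1+L_i$ for $i=1,2$, with $(L_1,L_2)$ independent of $X_1$. Suppose that $\|L_i\|_{L_2}\lesssim1$ and $\|L_1-L_2\|_{L_4}\lesssim\|L_1-L_2\|_{L_2}$. For any regime, the sum of its regrets under $C_1$ and $C_2$ is at least

$$
\begin{aligned}
\mathrm E\{\min(|C_1|,|C_2|)I(C_1C_2<0)\}
&\ge\frac{\phi(M)}4\,\mathrm E\{(L_1-L_2)^2I(|L_1|,|L_2|\le M)\}\\
&\gtrsim\|C_1-C_2\|_{L_2}^2.
\end{aligned}
\tag{D.1}
$$

The first inequality integrates over $X_1$. The second follows from the Cauchy–Schwarz inequality for a large constant $M$.

For regimes that treat a fraction $q$, $R_q$ is the ordinary regret for the contrast minus its $(1-q)$-quantile. So the sum of the two values of $R_q$ is at least $c_q\mathrm{Var}(C_1-C_2)$.

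*Step 2: The term $\varepsilon_n^2$.* For $1\le k\le N/4$, there are at least $\exp\{ck\log(N/k)\}$ subsets of size $k$ of an $N$-set whose pairwise symmetric differences have size at least $k/2$ [Massart (2007), Lemma 4.10]. Take $k=s-1$ and the last $p-1$ coordinates, and let $u$ range over the normalized indicator vectors. Consider

$$
\pi=\operatorname{expit}(V),\qquad h=0,\qquad e\sim N(0,1),\qquad C=X_1+c'\varepsilon_nu^TX.
$$

These laws belong to $\mathcal P(a)$. Their pairwise Kullback–Leibler divergences for $n$ observations are at most $2c'^2s\log p$, and $\log(p/s)\ge(\log p)/2$. For small $c'$, Fano's inequality and (D.1) give the lower bound $\varepsilon_n^2$ for both regrets. It remains to prove the second term of each rate.

*Step 3: Hiding a confounder.* Draw $\vartheta\sim N\{0,I/(p-2)\}$ once for the whole sample, and put $U=\vartheta^TW$. Such dense priors are standard in lower bounds for regression; see Verzelen and Gassiat (2018). Given the $n\times(p-2)$ matrix $\mathbf W$ of covariates, the values of $U$ have law $N(0,\Gamma)$, where $\Gamma=\mathbf W\mathbf W^T/(p-2)$.

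The total variation distance between $N(0,\Gamma)$ and $N(0,I_n)$ is at most $2\|\Gamma-I\|_F$. This follows from Pinsker's inequality if $\|\Gamma-I\|_F\le1/2$ and is trivial otherwise. Moreover, $\mathrm E\|\Gamma-I\|_F^2=n(n+1)/(p-2)$.

Suppose that $(A,Y)$ is generated from $(X_1,V,U)$. For large $B_0$, the law of the sample is then within $1/16$ of its *ideal* law, under which $U$ is an unobserved standard normal variable independent of $X$. Also $\Pr(\|\vartheta\|_2>2)\le1/8$.

It therefore suffices to construct two mechanisms with the following properties:

- their laws belong to $\mathcal P(a)$ whenever $\|\vartheta\|_2\le2$;
- their ideal sample laws are within $1/8$ in total variation;
- their contrasts do not depend on $\vartheta$ and are suitably separated.

Indeed, the two mixtures are then within $1/4$. Under one of them, the regret is at least half the separation in Step 1 with probability at least $3/8$. Discarding $\|\vartheta\|_2>2$ leaves probability at least $1/4$.

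*Step 4: A family of mechanisms.* For standard normal $U$, define

$$
G_\kappa(z)=\mathrm E\operatorname{expit}(z+\kappa U),\qquad
L_\kappa=\operatorname{logit}G_\kappa,\qquad
M_1=\kappa(\log G_\kappa)',\qquad M_0=\kappa\{\log(1-G_\kappa)\}'.
$$

Each derivative of the expit function is bounded by a constant times that function. Also $\partial_\kappa G_\kappa=\kappa G_\kappa''$ and $1-G_\kappa(z)=G_\kappa(-z)$. Hence each partial derivative of positive order of $\log G_\kappa$ and $\log(1-G_\kappa)$ is bounded, for $z\in\mathbb R$ and bounded $\kappa$.

For parameters $(x,t,\kappa,\varrho)$, set

$$
\pi=\operatorname{expit}(x+tV+\kappa U),\qquad
Y=AX_1+\varrho\{U-M_A(x)-tVM_A'(x)\}+e.
$$

The baseline is affine in $X$, and the contrast is

$$
C=X_1-\varrho\kappa\{L_\kappa'(x)+tVL_\kappa''(x)\}.
\tag{D.2}
$$

Under the ideal law, $A$ has logit $L_\kappa(x+tV)$ given $X$, and $\mathrm E(U\mid X,A)=M_A(x+tV)$. So $Y$ has conditional mean $AX_1+T_A$, where

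$$
T_A=\varrho\{M_A(x+tV)-M_A(x)-tVM_A'(x)\}.
$$

Given two mechanisms, choose their errors as follows. Let $\mathcal L_i(V,A)$ be the ideal conditional law of $\varrho\{U-M_A(x+tV)\}$ under mechanism $i$. Under mechanism $i$, let $e$ be a fresh draw from $\mathcal L_{3-i}(V,A)$ plus an independent standard normal variable. This error has conditional mean zero. It is uniformly sub-Gaussian for bounded parameters, because the ideal conditional density of $U$ is at most $2e^{\kappa|u|}\phi(u)$.

Under both ideal laws, $Y-AX_1-T_A$ now has the same conditional law, namely $\mathcal L_1*\mathcal L_2*N(0,1)$. The divergence between the ideal sample laws is therefore at most

$$
n\,\mathrm E\big\{(\text{difference of the logits})^2/8+(\text{difference of the }T_A)^2/2\big\}.
\tag{D.3}
$$

For bounded $x$ and $\kappa$, $0\le t\le1$ and $\|\vartheta\|_2\le2$, we have

$$
\mathrm{Cov}(V,A)=t\,\mathrm E\operatorname{expit}'(x+tV+\kappa U)\gtrsim t.
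$$

So, for bounded $\varrho$, the laws belong to $\mathcal P(a)$ when $t\ge\bar ca$ and $B_0$ is large.

*Step 5: The second term of $\mathcal R_2$.* Take $\kappa=1$. We have $L_1'(0)=4G_1'(0)<1$, while $L_1'(z)\to1$ as $z\to-\infty$. So we can fix $x$ with $L_1''(x)\ne0$. Let $t=\max(\bar ca,n^{-1/4})$, and compare $\varrho=0$ with $\varrho=c'/(t^2\sqrt n)$.

The logits agree and $|T_A|\lesssim\varrho t^2V^2$, so (D.3) is $O(c'^2)$. By (D.2), the difference of the contrasts has variance of order

$$
\varrho^2t^2\asymp\min\{n^{-1/2},1/(na^2)\}.
$$

For small $c'$, Steps 1 and 3 give the claim.

*Step 6: The second term of $\mathcal R_1$.* Take $x=0$, and write $l_j=L_\kappa^{(j)}(0)$. Expanding the logit gives

$$
\chi(\kappa):=\frac{l_3}{l_1^3}=\frac12+\frac{G_\kappa'''(0)}{16\,G_\kappa'(0)^3}.
$$

Thus $\chi(0)=0$. The last ratio is invariant under rescaling, so as $\kappa\to\infty$,

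$$
\chi(\kappa)\to\frac12-\frac1{16\phi(0)^2}>0.
$$

Hence there is a compact interval $\mathcal I\subset(0,\infty)$ of positive length on which $\chi$ and $\chi'$ are positive.

Let $a'$ be a large constant multiple of $a$. For $\kappa\in\mathcal I$, set $t=a'/l_1$ and $\varrho=l_1^2/(\kappa l_3)$. Since $L_\kappa$ is odd, (D.2) becomes

$$
C=X_1-1/\chi(\kappa).
$$

Regard the logit and $T_A$ as functions of $z=a'V$. The second-order Taylor polynomial of the logit at 0 is $z$. Since $M_0(z)=-M_1(-z)$ and $M_1-M_0=\kappa L_\kappa'$, that of $T_A$ is $(2A-1)z^2/4$. Neither polynomial depends on $\kappa$.

By the derivative bounds in Step 4, the $\kappa$-derivatives of both functions are therefore $O\{|z|^3(1+|z|)\}$. For two values $\kappa,\kappa'\in\mathcal I$, the bound (D.3) is $O\{na^6(\kappa-\kappa')^2\}$. Choose

$$
|\kappa-\kappa'|=c'\min\{1,(\sqrt n\,a^3)^{-1}\}
$$

with $c'$ small. The contrasts differ by a constant of this order, and Steps 1 and 3 complete the proof. ∎

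### E. Proofs for Section 6

**Proof of Theorem 6.1.** Keep $X_1$, $W$ and $U$ as in Appendix D, but let $V$ be an independent random sign. Use the covariates $(X_1,V,\sigma_VW)$, where $\sigma_{-1}=1$ and $\sigma_1$ is a large constant. After the last block is rescaled by a constant, this design is centered, isotropic and sub-Gaussian.

Let $\pi=\operatorname{expit}(V+\sigma_VU)$. Then $\mathrm{Cov}(V,A)\gtrsim1$ when $\|\vartheta\|_2\le2$. Let $M(V,A)$ be the ideal conditional mean of $\sigma_VU$. For $\varrho\in\{0,1\}$, set

$$
Y=AX_1+\varrho\{\sigma_VU-M(V,A)\}+e,
$$

with the errors chosen as in Step 4 of Appendix D. The two ideal laws coincide. Every function of $V$ is affine, so both mechanisms satisfy (2.1).

The contrasts differ by $\sigma_V^2L_{\sigma_V}'(1)$. Since $\sigma^2L_\sigma'(1)\ge4\sigma^2G_\sigma'(1)\to\infty$ as $\sigma\to\infty$, this difference has positive variance for large $\sigma_1$. Steps 1 and 3 of Appendix D give both assertions. ∎

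**Proof of Theorem 6.2.** For $k\ge2$, let $\varphi_k(V)$ be the residual of $V^k$ after $L_2$ projection on $(1,V)$. We claim that there are $m$ and $c>0$, depending only on $B$, such that

$$
\max_{2\le k\le m}\ \max_{l=0,1}\big|\mathrm E\{\varphi_k(V)Q^lA(Q+bV)\}\big|\ge c
\tag{E.1}
$$

whenever $Q=u^T\bar W$ and $b^2+\|u\|_2^2=1$.

If not, for each $m$ there is a configuration for which the maximum is below $1/m$. Along a subsequence, $t$, $b$, the law of $V$ and the law of $(T,Q)$ all converge. The limiting law of $V$ still has density at most $B$. By uniform integrability, the limit satisfies $b^2+\mathrm EQ^2>0$, and the functions

$$
J_l(z)=\mathrm E\{Q^l(Q+bz)\operatorname{expit}(tz+T)\},\qquad l=0,1,
$$

are orthogonal to every $\varphi_k$ under the law of $V$.

Polynomials are dense in $L_2$ of this law, so each $J_l$ is affine on a set of positive Lebesgue measure. The expit function is bounded and analytic on a strip about the real axis. Hence $J_l$ is real analytic, and so is affine on $\mathbb R$. As $tz\to-\infty$ we have $J_l(z)=o(|z|)$, so $J_l$ is constant. As $tz\to\infty$ we have $J_0(z)/z\to b$, so $b=0$. The two limits of $J_1$ are then 0 and $\mathrm EQ^2$, which forces $\mathrm EQ^2=0$. This contradiction proves (E.1).

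Estimate $\varphi_2,\ldots,\varphi_m$ by least squares on half of the sample. The errors are $O_P(n^{-1/2})$, uniformly on $[-B,B]$. On the other half, let $\hat C$ minimize the $\ell_1$ norm of the coefficients among affine functions $\tilde C$ with

$$
\max_{2\le k\le m}\big\|\mathbb P[\hat\varphi_k(V)\bar W\{Y-A\tilde C(X)\}]\big\|_\infty\le\lambda.
$$

Condition 4 gives $\mathrm E\{\varphi_k(V)\bar W(h+e)\}=0$. By Bernstein's inequality, $C$ is feasible with high probability when $K$ is large. The coefficient error $\Delta$ then satisfies $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$.

If $\Delta\ne0$, write $\hat C-C=\|\Delta\|_2(Q+bV)$ as in (E.1). The constraints and (C.1) give, for all $k\le m$ and $l=0,1$,

$$
\|\Delta\|_2\,\big|\mathrm E\{\varphi_k(V)Q^lA(Q+bV)\}\big|\lesssim\varepsilon_n(1+\|\Delta\|_2).
$$

By (E.1), $\|\Delta\|_2\lesssim\varepsilon_n$ when $\varepsilon_n$ is small. Since $\|\hat C-C\|_{L_2}\lesssim\|\Delta\|_2$, the theorem follows. ∎

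## REFERENCES

ATHEY, S., IMBENS, G. W. and WAGER, S. (2018). Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. Ser. B* **80** 597–623.

BRILLINGER, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann* 97–114. Wadsworth.

CANDÈS, E. and TAO, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35** 2313–2351.

CELENTANO, M. and WAINWRIGHT, M. J. (2023). Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362.

CHAMBERLAIN, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* **32** 189–218.

CHEN, X., LIU, L. and MUKHERJEE, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

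ELLIS, R. S., MONROE, J. L. and NEWMAN, C. M. (1976). The GHS and other correlation inequalities for a class of even ferromagnets. *Comm. Math. Phys.* **46** 167–182.

GAO, F. and WANG, T. (2022). Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Ann. Statist.* **50** 2950–2972.

GUO, Z., ZHENG, M. and BÜHLMANN, P. (2022). Robustness against weak or invalid instruments: Exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

HECKMAN, J. J. (1979). Sample selection bias as a specification error. *Econometrica* **47** 153–161.

KARLIN, S. (1968). *Total Positivity*. Stanford Univ. Press.

KATO, M. and IMAIZUMI, M. (2023). CATE Lasso: Conditional average treatment effect estimation with high-dimensional linear regression. arXiv:2310.16819.

KENNEDY, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* **17** 3008–3049.

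LEWBEL, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.* **30** 67–80.

LI, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *J. Amer. Statist. Assoc.* **87** 1025–1039.

LIU, L., WANG, X. and WANG, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

LU, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

LUEDTKE, A. R. and VAN DER LAAN, M. J. (2016). Optimal individualized treatments in resource-limited settings. *Int. J. Biostat.* **12** 283–303.

MASSART, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

MURPHY, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. Ser. B* **65** 331–366.

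NIE, X. and WAGER, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika* **108** 299–319.

PÓLYA, G. (1949). Remarks on computing the probability integral in one and two dimensions. In *Proc. Berkeley Symp. Math. Statist. Probab.* 63–78. Univ. California Press.

ROBINS, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proc. Second Seattle Symp. Biostatistics* 189–326. Springer.

SHI, C., FAN, A., SONG, R. and LU, W. (2018). High-dimensional *A*-learning for optimal dynamic treatment regimes. *Ann. Statist.* **46** 925–957.

TIAN, L., ALIZADEH, A. A., GENTLES, A. J. and TIBSHIRANI, R. (2014). A simple method for estimating interactions between a treatment and a large number of covariates. *J. Amer. Statist. Assoc.* **109** 1517–1532.

VERZELEN, N. and GASSIAT, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24** 3683–3710.

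WANG, Y. and SHAH, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* **52** 1978–2003.

ZHU, Y. and BRADIC, J. (2016). Two-sample testing in non-sparse high-dimensional linear models. arXiv:1610.04580.
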